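\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{Tight first-order complexity of quadratic penalization with partial minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial minimization removes the ill-conditioning of a quadratic penalty for an invertible state equation. The known bound on its inner work still grows logarithmically with the penalty parameter $\lambda$ and with the iteration counter. We determine how much of this growth is necessary. Consider normalized problems with a smooth convex misfit, a $\beta$-smooth reduced objective, initial value at most $\Delta$, a bound $\kappa\ge2$ on the condition number of the state matrix, and $\lambda\ge\beta$. For small $\eps$, the dimension-free complexity of finding an $\eps$-stationary point from values and gradients of the penalized function is $\Theta(\kappa\log(2\lambda/\beta)\,\beta\Delta/\eps^2)$. The lower bound holds for all randomized methods. If the gradient of the misfit is also available separately, the complexity drops to $\Theta(\kappa\,\beta\Delta/\eps^2)$, uniformly in $\lambda$. Order $\beta\Delta/\eps^2$ such gradients are necessary and sufficient to remove the logarithm. The construction also gives tight bounds, logarithm included, for smooth min-min and min-max problems with a strongly convex or concave inner problem and a value function at least as smooth as the objective.
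\end{abstract}

\section{Introduction}

This paper concerns optimization problems with a state equation,
\begin{equation}\label{eq:con}
\min_{u,y}~f(y)+g(u)\qquad\text{subject to}\qquad A(u)y=q(u).
\end{equation}
The misfit $f$ is smooth and convex, $g$ is smooth, and the matrix $A(u)$ is invertible. A constant $q$ is typical of PDE constrained parameter estimation \cite{vLH}, while a constant $A$ and an affine $q$ describe boundary control. Penalizing the constraint gives
\begin{equation}\label{eq:pen}
F(u,y)=g(u)+\varphi(u,y),\qquad
\varphi(u,y)=f(y)+\frac{\lambda}{2}\|A(u)y-q(u)\|^2,
\end{equation}
and minimizing out the state gives the \emph{reduced objective}
\[
H(u)=\min_y F(u,y).
\]

The curvature of $F$ grows linearly in $\lambda$, and complexity bounds for general penalty methods pay a power of $\lambda$ for it \cite{GG}. Aravkin, Drusvyatskiy and van Leeuwen \cite{ADL} showed that the curvature of $H$ stays bounded. They then analyzed inexact gradient descent on $H$. Suppose $\nabla H$ is $\beta$-Lipschitz, the initial gap is at most $\Delta$, and $A(u)$ has condition number at most $\kappa$. Reaching $\|\nabla H(u)\|\le\eps$ takes on the order of
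\[
N:=\beta\Delta/\eps^2
\]
outer steps. In their analysis, step $k$ costs on the order of $\kappa\log(k\lambda)$ accelerated inner iterations. One may suspect that the logarithm comes only from the nested design, and that warm starts, joint steps or randomization would remove it.

We show that $\log k$ can be removed, but that no method using the same information can remove $\log\lambda$. The information in question consists of \emph{penalized calls}, which return the values and gradients of $\varphi$ and $g$. We also consider \emph{misfit calls}, which return the value and gradient of $f$ alone. For the normalized class of Section~\ref{sec:theory}, with $\kappa\ge2$, $\lambda\ge\beta\ge\eps$ and $N\ge C$, we prove the following dimension-free bounds. Here $c$ and $C$ are absolute constants.
\begin{center}
\begin{tabular}{|l|c|}\hline
Misfit calls allowed & Penalized calls needed\\ \hline
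at most $cN$, including none & $\Theta\big(\kappa\log(2\lambda/\beta)\,N\big)$\\
at least $CN$ & $\Theta(\kappa N)$\\ \hline
\end{tabular}
\end{center}
The lower bounds hold for arbitrary randomized methods and a quadratic $f$, in sufficiently high dimension. They hold for linear constraints, and also for constant $q$. The upper bounds are attained by deterministic partial minimization methods. In the second row, one misfit call per outer step makes the total cost independent of $\lambda$.

The main contribution is the lower bound in the first row. A single linear solve to accuracy $\delta$ needs $\Omega(\kappa\log(1/\delta))$ matrix-vector products \cite{DEM}, but this does not show that the cost recurs in a sequence of related solves. Lower bounds that multiply an inner condition number by $\eps^{-2}$ are known for min-max problems \cite{Li,Zhang}, also against randomized methods \cite{Wu}, for affinely constrained problems \cite{LLX}, and for bilevel problems \cite{CJZ}. They have no logarithm multiplying the $\eps^{-2}$ term, and our second row is of that type. The closest result with a multiplicative logarithm is due to Kelner et al.\ \cite[Theorem~1.7]{BSLS}. It concerns deterministic methods for strongly convex sums of functions on unknown orthogonal subspaces, and they also observe that separate access to the summands helps. In our setting the splitting $(u,y)$ is known, the outer problem is nonconvex, randomization is allowed, and the objective must have the form \eqref{eq:pen}.

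The outer chain in our construction follows Carmon et al.\ \cite{CDHS}, and inserting quadratic chains between its nodes follows \cite{Li,Zhang}. Our inserted chains are longer by the factor $\log(\lambda/\beta)$. The interaction between their ends is then exponentially small, and the penalty parameter amplifies it to order $\beta$. The key step is to write such a chain exactly as a squared residual plus a convex misfit of bounded curvature. Both terms couple distant variables, but these couplings cancel in the sum.

Section~\ref{sec:theory} proves the lower bounds and then gives the matching methods. Section~\ref{sec:ill} applies the construction to joint minimization, to constant right-hand sides, and to general min-min and min-max problems.

\section{Theory}\label{sec:theory}

All of $f,g,A,q$ are $C^2$-smooth. We write $r(u,y)=A(u)y-q(u)$, let $G(u,y)$ be the Jacobian of $r$ in $u$, and let $y_u$ be the minimizer of $\varphi(u,\cdot)$. As in \cite{ADL}, the implicit function theorem shows that $y_u$ is $C^1$-smooth and
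\begin{equation}\label{eq:grad}
\nabla H(u)=\nabla g(u)+G(u,y_u)^Tp_u,\qquad
p_u:=\lambda r(u,y_u)=-A(u)^{-T}\nabla f(y_u).
\end{equation}

Fix $\kappa\ge2$, $\lambda\ge\beta>0$ and $\Delta>0$. The class $\cP$ consists of all problems \eqref{eq:pen}, in any finite dimensions and with a given starting point $(u^0,y^0)$, such that:
\begin{itemize}
\item[(P1)] $f$ is convex, $f,g\ge0$, and $F(u^0,y^0)\le\Delta$;
\item[(P2)] $\nabla f$ and $\nabla H$ are $\beta$-Lipschitz;
\item[(P3)] for all $u$, the singular values of $A(u)$ lie in $[1,\kappa]$ and $\|G(u,y_u)\|\le1$;
\item[(P4)] $A(\cdot)$ is $\nu$-Lipschitz in operator norm, for some $\nu\in[0,1]$ with $\nu\|\nabla f(y_u)\|\le\beta$ for all $u$.
\end{itemize}
These are uniform bounds of the kind that enter \cite[Theorem~1]{ADL}, with the units of $u$, $y$ and $r$ fixed. Condition (P4) is automatic when $A$ is constant.

A \emph{method} knows the parameters, the dimensions and the starting point. It chooses each call, and its output $\hat u$, as a measurable function of the earlier answers and a random seed. Its budgets of calls do not depend on the dimensions. It \emph{succeeds} if $\|\nabla H(\hat u)\|\le\eps$.

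We begin with the decomposition on which the lower bound rests.

\begin{lemma}[Splitting a chain]\label{lem:split}
Let $\kappa\ge2$ and $0<\delta\le1/100$. There exist $m\ge\frac\kappa4\log\frac1\delta$, a positive definite $A_0\in\RR^{m\times m}$, a matrix $B_0\in\RR^{m\times2}$ and $\xi\in\RR^m$ such that
\[
\Psi(x,w)=\tfrac12(\xi^Tw)^2+\tfrac12\|A_0w-B_0x\|^2,\qquad x=(a,b),
\]
has the following properties.
\begin{enumerate}
\item Its Hessian is tridiagonal in the order $a,w_1,\dots,w_m,b$.
\item $\min_w\Psi(x,w)=\frac\delta2(a-b)^2$.
\item $\|\xi\|^2\le10\delta$, $\|B_0\|^2=1+\delta$, and the spectrum of $A_0^2+\xi\xi^T$ lies in $[1,(2\kappa/3)^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
m=1+\Big\lfloor\frac\kappa4\log\frac1\delta\Big\rfloor\ge3,\qquad
\rho=\delta^{1/(m-1)},\qquad
k=\frac{1+\rho}{1-\rho}=\coth\frac{\log(1/\delta)}{2(m-1)}.
\]
Since $t\coth t$ is increasing and $\tanh t\le t$ for $t>0$, we have
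\[
k\le\coth\frac2\kappa\le\frac\kappa2\coth1\le\frac{2\kappa}3,
\qquad \frac mk\le\log\frac1\delta.
\]
Let $K=(\rho^{|i-j|})_{i,j=1}^m$ be the Kac--Murdock--Szeg\H{o} matrix \cite{KMS}. Its inverse is tridiagonal. Its spectrum lies in $[1/k,k]$, the range of its Toeplitz symbol $(1-\rho^2)/(1-2\rho\cos\theta+\rho^2)$. Put $M=kK^{-1}$ and $E=\sqrt k\,[e_1~e_m]$. The spectrum of $M$ lies in $[1,k^2]$, and
\begin{equation}\label{eq:EME}
E^TM^{-1}E=\begin{bmatrix}1&\delta\\ \delta&1\end{bmatrix}.
\end{equation}

We cancel the off-diagonal entry by a small rank-one change of $M$. Let $d=(1,-1)^T$ and $s=M^{-1}Ed$, so that $s_j=(\rho^{j-1}-\rho^{m-j})/\sqrt k$. Then
\[
\|s\|^2=\frac{2(1-\rho^{2m})}{(1+\rho)^2}-\frac{2m\delta}{k}
\ge\frac{1-\delta^2}{2}-2\delta\log\frac1\delta\ge\frac25.
\]
Reversing the coordinates negates $s$ and commutes with $M$. Hence $E^TM^{-1}s=\tau d$ for a scalar $\tau$, and multiplying by $d^T$ gives $\tau=\|s\|^2/2$. Define
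\[
\xi=\Big(\frac{\delta}{\tau^2+\delta\,s^TM^{-1}s}\Big)^{1/2}s.
\]
Then $\|\xi\|^2\le4\delta/\|s\|^2\le10\delta$, so $M-\xi\xi^T\succeq\frac9{10}I$. The Sherman--Morrison formula gives
\[
E^T(M-\xi\xi^T)^{-1}E=E^TM^{-1}E+\delta\,dd^T=(1+\delta)I.
\]
Take $A_0=(M-\xi\xi^T)^{1/2}$ and $B_0=A_0^{-1}E$. Then $B_0^TB_0=(1+\delta)I$, which completes the third claim, and
\[
\Psi(x,w)=\tfrac12w^TMw-w^TEx+\tfrac{1+\delta}2\|x\|^2.
\]
This formula gives the first claim. With \eqref{eq:EME} it gives the second.
\end{proof}

Let $0<\alpha\le\lambda/800$. A \emph{link of length $m$} is a quadratic form
\[
\psi(a,w,b)=f_0(w)+\tfrac\lambda2\|\bar Aw-\bar Bx\|^2,\qquad w\in\RR^m,\quad x=(a,b),
\]
with these properties:
\begin{itemize}
\item $f_0$ is a convex quadratic form with $\|\nabla^2f_0\|\le40\alpha$;
\item $\bar A$ is square with singular values in $(1,\kappa)$, and $\|\bar B\|^2\le\frac12$;
\item $\min_w\psi(a,w,b)=\frac\alpha2(a-b)^2$;
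\item in the order $a,w_1,\dots,w_m,b$, the Hessian of $\psi$ vanishes more than two places from the diagonal.
\end{itemize}

\begin{corollary}[Long link]\label{cor:long}
There is a link of length $m\ge\frac\kappa4\log\frac{4\lambda}{9\alpha}$.
\end{corollary}

\begin{proof}
Take $\delta=9\alpha/(4\lambda)$ and $\psi=\frac{16\lambda}{9}\Psi(x/2,w)$. Then $\bar A=\frac43A_0$ has singular values in $[\frac43\sqrt{0.9},\frac89\kappa]$, and $\bar B=\frac23B_0$ has $\|\bar B\|^2\le\frac12$. Also $\|\nabla^2f_0\|\le160\lambda\delta/9=40\alpha$, and the minimum over $w$ is $\frac{2\lambda\delta}{9}(a-b)^2=\frac\alpha2(a-b)^2$.
\end{proof}

A misfit call reveals the direction $\xi$, and so can cross a long link in one step. Against many misfit calls we use a shorter link whose misfit has a diagonal Hessian.

\begin{lemma}[Short link]\label{lem:short}
There is a link of length $m=\lceil\kappa/6\rceil$ with $f_0(w)=\frac\gamma2w_m^2$.
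\end{lemma}

\begin{proof}
We specify the residual $r=\bar Aw-\bar Bx$. If $m=1$, take $r_1=\frac32w_1-\frac12(a-b)$. Otherwise put $n=m-1$ and
\[
r_1=3\sqrt n\,w_1-\tfrac a2,\qquad
r_j=3n(w_j-w_{j-1})\quad(2\le j\le n),\qquad
r_m=3w_m-3\sqrt n\,w_n+\tfrac b2.
\]
Then $\bar A$ is bidiagonal, and $\|\bar A\|\le6n<\kappa$. Forward substitution gives
\[
3w_j=\frac{r_1+a/2}{\sqrt n}+\frac1n\sum_{i=2}^jr_i\quad(j\le n),\qquad
3w_m=\frac{a-b}2+r_1+\frac1{\sqrt n}\sum_{i=2}^nr_i+r_m.
\]
Thus the squared Frobenius norm of $\bar A^{-1}$ is at most $(2+3)/9<1$.

In both cases $\|\bar B\|^2\le\frac12$, and each residual involves at most three consecutive variables. Moreover $w_m=(a-b)/\omega+\zeta^Tr$ with $\omega\in\{3,6\}$ and $\|\zeta\|\le1$. Minimizing over $r$ yields
\[
\min_w\psi=\frac{(a-b)^2}{2\omega^2(1/\gamma+\|\zeta\|^2/\lambda)}.
\]
Choose $1/\gamma=1/(\omega^2\alpha)-\|\zeta\|^2/\lambda$, which is at least $1/(40\alpha)$.
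\end{proof}

Next we define the reduced objective. Its variable is a matrix $U\in\RR^{(T+1)\times D}$, $T\ge1$, measured in the Frobenius norm. The rows are $U_0,\dots,U_T$, and $x_i$ now denotes the first entry of $U_i$. The other columns serve to hide the first one.

Fix a smooth $\Phi\colon\RR\to\RR$ with $\Phi=0$ on $(-\infty,1]$, $0\le\Phi'\le27$, and $\Phi'=27$ on $[2,\infty)$. Fix a smooth $\chi\colon\RR\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R\ge\sqrt T$ let
\[
W(U)=27x_0+\chi(\|U\|/R)\sum_{i=0}^T\Phi(x_i).
\]
The sum is at most $27\sqrt{T+1}\,\|U\|$, its gradient has norm at most $27\sqrt{T+1}$, and its Hessian has norm at most $\sup|\Phi''|$. The cutoff is supported in $\|U\|\le2R$, and its first two derivatives are $O(1/R)$ and $O(1/R^2)$. By the product rule there is an absolute constant $C_1\ge1$ with
\[
\|\nabla W\|\le C_1\sqrt T,\qquad\|\nabla^2W\|\le C_1.
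\]
Set $R=(C_1+2)\sqrt T$ and
\[
\bar g(U)=\tfrac12\|U\|^2-W(U)+\tfrac12C_1^2T,\qquad
h(U)=\bar g(U)+\tfrac12\sum_{i=1}^T\|U_i-U_{i-1}\|^2.
\]
Since $W(0)=0$, we have $\bar g(U)\ge\frac12(\|U\|-C_1\sqrt T)^2\ge0$. The Hessians of $\bar g$ and $h$ have norm at most $C_1+5$, and
\begin{equation}\label{eq:radial}
\langle\nabla\bar g(U),U\rangle\ge2\|U\|\qquad\text{if }\|U\|\ge R.
\end{equation}

\begin{lemma}[Nearly stationary points]\label{lem:stat}
If $\|\nabla h(U)\|\le1$, then $\|U\|<R$ and $x_T\ge8$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:radial}, because $h-\bar g$ is a convex quadratic form. Let $\mathcal L$ be the Laplacian of the path on $\{0,\dots,T\}$. The first column of $\nabla h(U)$ is then $(\mathcal L+I)x-27e_0-\Phi'(x)$, and its entries are at least $-1$. The vector $x'=x+\mathbf 1$ therefore satisfies, entrywise,
\[
(\mathcal L+I)x'\ge27e_0+\Phi'(x)\ge0.
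\]
At a smallest entry of $x'$ we have $(\mathcal Lx')_i\le0$, so $x'\ge0$. It follows that $3x'_0\ge27$, and that $3x'_i\ge x'_{i-1}+\Phi'(x_i)$ for $i\ge1$. If $x'_{i-1}\ge9$, then $x'_i\ge3$, so $\Phi'(x_i)=27$ and $x'_i\ge9$. Induction gives $x'_T\ge9$.
\end{proof}

We can now assemble the hard problem. Put
\[
C_0=\max\{800,\,2C_1+18\},\qquad\alpha=\frac\beta{C_0},\qquad
T=\Big\lfloor\frac{2N}{C_0C_1^2}\Big\rfloor,
\]
and assume $N\ge C_0C_1^2$, so that $T\ge N/(C_0C_1^2)\ge1$. The state is $Y=(Y_1,\dots,Y_T)$ with $Y_i\in\RR^{m\times D}$. Given a link $\psi$, define
\begin{equation}\label{eq:hard}
g(U)=\frac{\eps^2}\alpha\,\bar g\Big(\frac{\alpha U}\eps\Big),\qquad
\varphi(U,Y)=\sum_{i=1}^T\sum_{j=1}^D\psi(U_{i-1,j},\,Y_ie_j,\,U_{i,j}).
\end{equation}
This has the form \eqref{eq:pen} with a linear residual $AY-BU$. The misfit is a sum of copies of $f_0$, and $A$ is block diagonal with blocks $\bar A$. Each entry of $U$ occurs in at most two links, so $\|B\|\le1$. Furthermore,
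\begin{equation}\label{eq:H}
H(U)=\frac{\eps^2}\alpha\,h\Big(\frac{\alpha U}\eps\Big),\qquad
F(0,0)=H(0)=\frac{C_1^2T\eps^2}{2\alpha}\le\Delta.
\end{equation}
Hence the problem, started at the origin, belongs to $\cP$.

The method is given a rotated copy, with $U=O_1u$ and $Y=O_2y$. Here $O_1,O_2$ are independent Haar distributed orthogonal maps of the two matrix spaces. Every rotated copy lies in $\cP$. The next lemma says that an arbitrary query is no better than a combination of known gradients and Gaussian noise. Its proof is the usual conditioning argument for Haar matrices; compare \cite{CDHS,Chewi,DEM}.

\begin{lemma}[Random rotations]\label{lem:rot}
Let a method make $n$ calls. Regard a misfit call at $y$ as the query $(0,y)$, and the output as a last query $(\hat u,0)$. Let $(U^t,Y^t)$ be the image of query $t$ under $(O_1,O_2)$. The rotations and the run can be coupled with independent standard Gaussian pairs $\Gamma^t=(\Gamma_U^t,\Gamma_Y^t)$, $t\le n+1$, so that the following holds almost surely. Each $U^t$ lies in the span of $\Gamma_U^1,\dots,\Gamma_U^t$ and the $U$-blocks of the unrotated gradients from calls $1,\dots,t-1$. The same holds for $Y^t$ and the $Y$-blocks.
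\end{lemma}

\begin{proof}
Fix the seed of the method. A uniformly random isometry between two Euclidean spaces of equal dimension maps a given unit vector to a uniform unit vector. Conditionally on that image, it is a uniformly random isometry between the two orthogonal complements. The same is true of its inverse. We may therefore sample $O_1$ one direction at a time. At each moment it is defined on a subspace, with image $Z$ say, and the rest of it is conditionally uniform. Initially $Z=\{0\}$.

Suppose query $t$ has a nonzero component orthogonal to the current domain. We realize the image of this component as the projection of $\Gamma_U^t$ onto $Z^\perp$, scaled to the right length. In all cases $U^t\in Z+\operatorname{span}\{\Gamma_U^t\}$, and we add $U^t$ to $Z$. Treat $O_2$ in the same way.

The function values and unrotated gradients are now determined. To answer the call, sample the preimage of each gradient block from its conditional law, and add the block to the corresponding $Z$. Thus $Z$ always stays in the stated span. After the last query, complete both maps uniformly at random.
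\end{proof}

We order the rows of $(U,Y)$ along the chain. Row $U_i$ has \emph{level} $i(m+1)$, and row $j$ of $Y_i$ has level $(i-1)(m+1)+j$.

\begin{lemma}[Progress along the chain]\label{lem:prog}
Put $\sigma=m$ for the long link and $\sigma=0$ for the short link. Suppose a method makes at most $n_p$ penalized calls and $n_f$ misfit calls, where
\[
2n_p+\sigma n_f<T(m+1).
\]
If $D\ge40R^2(n_p+n_f+1)(T(m+1)+1)$, it succeeds on the randomly rotated problem with probability at most $1/10$.
\end{lemma}

\begin{proof}
We may assume that all calls are used. Let $S\subseteq\RR^D$ be the span of all rows of all the Gaussian matrices in Lemma~\ref{lem:rot}, and let $P_S$ be the projection onto $S$. The law of $S$ is rotation invariant and $\dim S\le D/(40R^2)$. Hence $\mathbb E\|P_Se_1\|^2\le1/(40R^2)$. By Markov's inequality, $\|P_Se_1\|\le1/(2R)$ with probability at least $9/10$. On this event, every $U$ satisfies
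\begin{equation}\label{eq:small}
U_i\in S\ \text{ and }\ \|U\|\le2R\quad\Longrightarrow\quad|x_i|=|\langle U_i,P_Se_1\rangle|\le1.
\end{equation}

For $\ell\ge0$, let $V_\ell$ be the space of pairs $(U,Y)$ whose rows of level greater than $\ell$ lie in $S$. It is the product of a space of $U$'s and a space of $Y$'s, and it contains every $\Gamma^t$. Consider the three gradients at a point of $V_\ell$, padded with a zero block where needed.
\begin{itemize}
\item Each row of $\nabla\varphi$ is a linear combination of rows whose levels differ from its own by at most two, since all columns carry the same quadratic form. So $\nabla\varphi\in V_{\ell+2}$.
\item In the same way, $\nabla f\in V_{\ell+\sigma}$.
\item If $i\ge1$ and $U_i\in S$, then row $i$ of $\nabla\bar g(U)$ is a multiple of $U_i$. Indeed, the only other term is $-\chi(\|U\|/R)\Phi'(x_i)e_1^T$, which vanishes by \eqref{eq:small}. Rescaling preserves this property, so $\nabla g\in V_\ell$.
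\end{itemize}
By Lemma~\ref{lem:rot} and induction, the output lies in $V_{2n_p+\sigma n_f}$. Its row $U_T$ therefore lies in $S$. Applying \eqref{eq:small} and Lemma~\ref{lem:stat} to $\alpha U/\eps$ gives $\|\nabla h(\alpha U/\eps)\|>1$. By \eqref{eq:H}, $\|\nabla H(U)\|>\eps$.
\end{proof}

The main theorem follows from these lemmas.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds whenever $\kappa\ge2$, $\lambda\ge\beta$ and $N=\beta\Delta/\eps^2\ge C$. Suppose a randomized method makes either
\begin{enumerate}
\item at most $c\,\kappa\log(2\lambda/\beta)\,N$ penalized calls and at most $cN$ misfit calls, or
\item at most $c\,\kappa N$ penalized calls and any dimension-independent number of misfit calls.
\end{enumerate}
Then it succeeds with probability at most $1/10$ on some problem in $\cP$ that has a convex quadratic misfit and a linear constraint $Ay=Bu$.
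\end{theorem}

\begin{proof}
Take $C=C_0C_1^2$ and $c=1/(24C)$. In the first case use the long link, for which $m\ge\frac\kappa4\log(2\lambda/\beta)$. Then $n_p\le Tm/4$ and $n_f\le T/2$. In the second case use the short link, for which $m\ge\kappa/6$. Then $n_p\le Tm/4$ and $\sigma=0$. Lemma~\ref{lem:prog} applies in both cases, and averaging over the rotations gives one fixed problem.
\end{proof}

\subsection{Inexact analysis: methods that attain the bounds}

Both methods below warm start the inner solver, a standard way to keep inner work bounded \cite{AM}. The second also estimates $\nabla H$ by a difference of two gradients, in the spirit of the bilevel method of \cite{Kwon}.

Assume $\eps\le\beta$ and $N\ge1$. Dividing $F$, $\lambda$, $\Delta$ and $\eps$ by $\beta$, we take $\beta=1$ in the lemmas and proofs, so that $\eps\le1\le\lambda$. Write $\|w\|_u=\|A(u)w\|$ and $z_u=A(u)^{-1}p_u$. Conditions (P3) and (P4) give
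\[
\|w\|\le\|w\|_u,\qquad \nu\|z_u\|\le\nu\|p_u\|\le1,\qquad
\|G(u,y)-G(u,y')\|\le\nu\|y-y'\|,
\]
and $\|w\|_{u'}\le2\|w\|_u$ when $\|u-u'\|\le1$. Consequently, if $\|y-y_u\|_u\le1$, then for every $p$,
\begin{equation}\label{eq:err}
\|G(u,y)^Tp-G(u,y_u)^Tp_u\|\le2\|p-p_u\|+\|y-y_u\|_u.
\end{equation}

\begin{lemma}[Sensitivity]\label{lem:sens}
If $\|u'-u\|=\eta\le1$, then $\|y_{u'}-y_u\|_{u'}\le4\eta$ and $\|z_{u'}-z_u\|_{u'}\le8\eta$.
\end{lemma}

\begin{proof}
Let a dot denote differentiation in a unit direction $e$, and drop the subscript $u$. From \eqref{eq:grad},
\[
\dot p=\lambda(A\dot y+Ge),\qquad A^T\dot p=-\nabla^2f\,\dot y-\dot A^Tp.
\]
Take the inner product of the second identity with $\dot y$ and substitute the first. Convexity of $f$ gives $\lambda\|A\dot y\|^2\le(\lambda+1)\|A\dot y\|$, so $\|A\dot y\|\le2$. Then $\|\dot p\|\le\|A^T\dot p\|\le3$, and $\|A\dot z\|=\|\dot p-\dot Az\|\le4$. Integrate along the segment, losing a factor $2$ in passing to the norm $\|\cdot\|_{u'}$.
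\end{proof}

We use the following guarantee for the fast gradient method \cite[Section~2.2]{Nes}. On a $\mu$-strongly convex function with $L$-Lipschitz gradient, the objective gap after $t$ steps is at most $2\exp(-t\sqrt{\mu/L})$ times the initial gap.

\begin{lemma}[Inner solver]\label{lem:inner}
For any $u$, $b$ and $\theta\in(0,1)$, the $\|\cdot\|_u$-distance to the minimizer of $\varphi(u,\cdot)-\langle b,\cdot\rangle$ can be reduced by the factor $\theta$ with $\lceil3\kappa\log(2/\theta)\rceil$ penalized calls.
\end{lemma}

\begin{proof}
The Hessian lies between $\lambda A^TA$ and $2\lambda A^TA$. So we may take $L/\mu=2\kappa^2$, and the gap is between $\lambda/2$ and $\lambda$ times the squared distance. After $t$ steps the distance is multiplied by at most $2\exp(-t/(2\sqrt2\kappa))$.
\end{proof}

The usual gradient estimate takes $p=\lambda r(u,y)$ in \eqref{eq:err}, and so multiplies the state error by $\lambda$. To avoid this, we track a second vector $z\approx z_u$. Define
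\[
\cE=\|y-y_u\|_u+\|z-z_u\|_u,\qquad
v(u,y,z)=\nabla g(u)+\nabla_u\varphi(u,y)-\nabla_u\varphi(u,y-z/\lambda).
\]
A \emph{sweep} at $u$ replaces $(y,z)$ by $(y^+,z^+)$, using Lemma~\ref{lem:inner} with $\theta=1/16$ twice:
\begin{enumerate}
\item Run the inner solver on $\varphi(u,\cdot)$ from $y$, obtaining $y^+$.
\item Make one misfit call to get $b=\nabla f(y^+-z/\lambda)$.
\item Run the inner solver on $\varphi(u,\cdot)-\langle\nabla_y\varphi(u,y^+)+b,\cdot\rangle$ from $y^+-z/\lambda$. Write the result as $y^+-z^+/\lambda$.
\end{enumerate}

\begin{lemma}[Corrected gradient]\label{lem:sweep}
Let $\lambda\ge16$. A sweep multiplies $\cE$ by at most $1/4$. If $\cE\le1$, then $\|v(u,y,z)-\nabla H(u)\|\le4\cE$.
\end{lemma}

\begin{proof}
Write the exact minimizer in step 3 as $y^+-z^*/\lambda$. Its optimality condition, together with $A^TAz_u=-\nabla f(y_u)$, gives
\[
A^TA(z^*-z_u)=\big[\nabla f(y^+-z^*/\lambda)-b\big]-\big[\nabla f(y^+)-\nabla f(y_u)\big].
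\]
Therefore
\[
\|z^*-z_u\|_u\le\frac{\|z^*-z\|}\lambda+\|y^+-y_u\|\le\frac{\|z^*-z_u\|_u+\cE}{16},
\]
so $\|z^*-z_u\|_u\le\cE/15$. Also $\|z^+-z^*\|_u\le\|z-z^*\|_u/16\le\cE/15$. The new error is at most $\cE/16+2\cE/15\le\cE/4$.

For the second claim put $y'=y-z/\lambda$. Since $\nabla_u\varphi=\lambda G^Tr$,
\[
v-\nabla g(u)=G(u,y)^TAz+\lambda\big(G(u,y)-G(u,y')\big)^Tr(u,y').
\]
By \eqref{eq:err}, the first term is within $2\cE$ of $G(u,y_u)^Tp_u$. We have $r(u,y')=A(y-y_u)-A(z-z_u)/\lambda$, so the second term has norm at most $\nu\|z\|\cE\le2\cE$.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\kappa\ge2$, $\lambda\ge\beta\ge\eps$ and $N\ge1$. There are deterministic methods that succeed on every problem in $\cP$ using, respectively,
\begin{enumerate}
\item $O(\kappa\log(2\lambda/\beta)\,N)$ penalized calls and no misfit calls;
\item $O(\kappa N)$ penalized calls and $O(N)$ misfit calls.
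\end{enumerate}
\end{theorem}

\begin{proof}
The methods share an outer loop with step length $\eta\le\eps/2$. At $u$, compute $v$ with $\|v-\nabla H(u)\|\le\eps/4$. If $\|v\|\le3\eps/4$, output $u$, which is a success. Otherwise move to $u'=u-\eta v/\|v\|$. Then
\[
H(u')\le H(u)-\eta\eps/2+\eta^2/2\le H(u)-\eta\eps/4.
\]
By (P1) there are at most $4\Delta/(\eta\eps)$ steps, and initially $\|y^0-y_{u^0}\|_{u^0}\le\sqrt{2\Delta/\lambda}$.

For the first method take $\eta=\eps/2$ and $v=\nabla_uF(u,y)$, and maintain $\|y-y_u\|_u\le\eps/(12\lambda)$. By \eqref{eq:err} with $p=\lambda r(u,y)$, the error in $v$ is at most $3\lambda\|y-y_u\|_u\le\eps/4$. After an outer step, Lemma~\ref{lem:sens} gives $\|y-y_{u'}\|_{u'}\le3\eps$. Lemma~\ref{lem:inner} with $\theta=1/(36\lambda)$ restores the invariant in $O(\kappa\log(2\lambda))$ calls. The initial solve costs $O(\kappa\log(2\lambda N))$, which is within the stated total.

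For the second method we may assume $\lambda\ge16$, since otherwise the first suffices. Take $\eta=\eps/96$ and $v=v(u,y,z)$, and maintain $\cE\le6\eta$. By Lemma~\ref{lem:sweep}, the error in $v$ is at most $\eps/4$. After an outer step, Lemma~\ref{lem:sens} gives $\cE\le2\cdot6\eta+12\eta$, and one sweep restores the invariant. To initialize, take $z=0$. Since $f$ is nonnegative with $1$-Lipschitz gradient,
\[
\|z_{u^0}\|_{u^0}^2\le\|\nabla f(y_{u^0})\|^2\le2f(y_{u^0})\le2\Delta.
\]
Hence $O(\log(2N))$ initial sweeps suffice. Each sweep uses $O(\kappa)$ penalized calls and one misfit call.
\end{proof}

\section{Illustrations}\label{sec:ill}

We apply the construction in three further settings.

\subsection{Joint minimization in linear control}

The constraint $Ay=Bu$ in Theorem~\ref{thm:lower} has the algebraic form of the boundary control example in \cite{ADL}, where partial minimization is compared with L-BFGS applied jointly to $(u,y)$. A joint method aims to make $\nabla F$ small. This is no easier.

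\begin{corollary}\label{cor:joint}
Theorem~\ref{thm:lower} holds, with different absolute constants, for the task of finding $(u,y)$ with $\|\nabla F(u,y)\|\le\eps$. It still holds if a penalized call may instead return a product of $\nabla^2\varphi$ with a vector.
\end{corollary}

\begin{proof}
In the hard problem $y_u=Ju$, where
\[
J=A^{-1}\big(I+\lambda^{-1}A^{-T}\nabla^2f\,A^{-1}\big)^{-1}B,\qquad\|J\|\le1.
\]
Since $F-H$ is a quadratic form in $y-Ju$, we have $\nabla H(u)=\nabla_uF(u,y)+J^T\nabla_yF(u,y)$. Thus $\|\nabla H(u)\|\le\sqrt2\,\|\nabla F(u,y)\|$, and we apply the theorem with accuracy $\sqrt2\,\eps$. Finally, $\varphi$ is a quadratic form, so its Hessian-vector products are gradients.
\end{proof}

In particular, the lower bound covers quasi-Newton and nonlinear conjugate gradient methods applied to $F$, with any line search and any amount of memory.

\subsection{A constant right-hand side}

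The theory in \cite{ADL} is stated for $A(u)y=q$ with $q$ fixed. One extra state variable brings the hard problem into that form.

\begin{corollary}\label{cor:const}
The lower bounds of Theorem~\ref{thm:lower} hold, with different absolute constants, for the problems in $\cP$ with a convex quadratic misfit and constant $q$.
\end{corollary}

\begin{proof}
Build the hard problem with $(\beta/C_2,2\eps)$ in place of $(\beta,\eps)$, where $C_2\ge1$ is an absolute constant chosen below. Put $R_0=2\eps R/\alpha$. Fix a smooth function $\vartheta$ that is the identity on $[0,1]$, is constant on $[2,\infty)$, and has $0\le\vartheta'\le1$. The map $\pi(u)=R_0\vartheta(\|u\|/R_0)\,u/\|u\|$ is the identity for $\|u\|\le R_0$. It satisfies $\|\pi\|\le2R_0$ and $\|\nabla\pi\|\le1$, and its second derivative is $O(1/R_0)$.

For a large $\tau$, use the state $(t,y)$, keep $f$ and $g$, and impose
\[
\begin{bmatrix}3/2&0\\-B\pi(u)/\tau&A\end{bmatrix}
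\begin{bmatrix}t\\y\end{bmatrix}=\begin{bmatrix}3\tau/2\\0\end{bmatrix}.
\]
Start at $u=0$ and $(t,y)=(\tau,0)$, so that (P1) holds. The new penalized function is $\varphi(t\pi(u)/\tau,y)+\frac{9\lambda}8(t-\tau)^2$. Each call can be simulated by at most two calls of the same type to the old problem.

Let $P(u)=\min_y\varphi(\pi(u),y)$ and $\Lambda=9\lambda\tau^2/8$. The optimal $t$ has $t/\tau=\Lambda/(\Lambda+P)\in(0,1]$, and the new reduced objective is
\[
\widehat H=g+\frac{P}{1+P/\Lambda}.
\]
The function $P$ is a convex quadratic form with Hessian norm at most $4\alpha$, composed with $\pi$. So $P$ and $\nabla P$ are bounded, $\|\nabla^2P\|=O(\alpha)$, and $P$ is nondecreasing along rays. As $\tau\to\infty$, the first two derivatives of $\widehat H$ converge uniformly to those of $g+P$. This gives (P2) for a suitable $C_2$ and all large $\tau$.

The state matrix converges uniformly to $\operatorname{diag}(3/2,A)$, whose singular values lie in $(1,\kappa)$. At the optimal state, the Jacobian of the residual in $u$ has norm $(t/\tau)\|B\nabla\pi\|\le1$. Also $\nu\le1/\tau$ and $\|y_u\|\le2R_0$. Hence (P3) and (P4) hold for large $\tau$. All these estimates are uniform in the rotations.

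For $\|u\|\ge R_0$, inequality \eqref{eq:radial} gives $\|\nabla\widehat H(u)\|\ge4\eps$. For $\|u\|<R_0$ we have $g+P=H$, so $\|\nabla\widehat H-\nabla H\|\le\eps$ when $\tau$ is large. An $\eps$-stationary point of $\widehat H$ is thus a $2\eps$-stationary point of $H$.
\end{proof}

\subsection{General variable projection and min-max problems}

The same logarithm appears without any penalty structure. Let $F$ have an $L$-Lipschitz gradient and be $\mu$-strongly convex in $y$, with $H=\min_yF$. Alternatively, let it be $\mu$-strongly concave in $y$, with $H=\max_yF$. Assume that $\nabla H$ is $\beta$-Lipschitz, that $H(0)-\inf H\le\Delta$, and that $|F(0,0)-H(0)|\le\Delta$.

\begin{theorem}\label{thm:general}
Let $L\ge32\mu$, $\beta\le L$ and $\beta\Delta/\eps^2\ge C$. For each of these two classes, the dimension-free number of evaluations of $(F,\nabla F)$ needed to find $u$ with $\|\nabla H(u)\|\le\eps$ is
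\[
\Theta\left(\sqrt{\frac L\mu}\,\log\Big(\frac{2L}\beta\Big)\,\frac{\beta\Delta}{\eps^2}\right).
\]
The upper bound is deterministic. The lower bound holds for randomized methods with success probability above $1/10$.
\end{theorem}

\begin{proof}
For the lower bound, apply Lemma~\ref{lem:split} with $\kappa=\sqrt{L/(8\mu)}$ and $\delta=8\alpha/L$, where $\alpha=\beta/C_0$. In \eqref{eq:hard} use, respectively,
\[
\psi=\tfrac L8\Psi\big((a,b),w/\kappa\big)\qquad\text{or}\qquad
\psi=\alpha(a^2+b^2)-\tfrac L8\Psi\big((a,-b),w/\kappa\big).
\]
These forms are $\mu$-strongly convex and $\mu$-strongly concave in $w$. Optimizing out $w$ gives $\frac\alpha2(a-b)^2$ in both cases, so \eqref{eq:H} holds.

The sum of the terms $\frac L8\Psi$ has a positive semidefinite Hessian whose two diagonal blocks have norms at most $L(1+\delta)/4$ and $L/8$. Its norm is therefore at most $L/2$. The remaining terms of $F$ contribute at most $\alpha(C_1+9)\le L/2$. The proof of Lemma~\ref{lem:prog} with $n_f=0$ uses only the band structure of $\psi$ and \eqref{eq:H}. Hence more than $Tm/4$ calls are needed, where $m\ge\frac\kappa4\log(100L/\beta)$.

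For the upper bound, the gap $\Xi=|F-H|$ is nonnegative and has a $2L$-Lipschitz gradient. Thus $\|\nabla\Xi\|^2\le4L\Xi$. It follows that $\sqrt\Xi$ is $\sqrt L$-Lipschitz and that $\|\nabla_uF-\nabla H\|\le2\sqrt{L\Xi}$. Run the outer loop of Theorem~\ref{thm:upper} with $v=\nabla_uF$ and $\eta=\eps/(2\beta)$, maintaining $\sqrt\Xi\le\eps/(8\sqrt L)$. Each step lowers $H$ by at least $\eps^2/(8\beta)$ and leaves $\sqrt\Xi\le\sqrt L\,\eps/\beta$. The fast gradient method restores the invariant in $O(\sqrt{L/\mu}\log(2L/\beta))$ calls. The initial solve costs $O(\sqrt{L/\mu}\log(2NL/\beta))$, which is within the total.
\end{proof}

At $\beta=L$ this is the known min-max lower bound $\Omega(\sqrt{L/\mu}\,L\Delta/\eps^2)$ of \cite{Li,Zhang,Wu}. For $\beta\ll L$, applying that bound with smoothness $\beta$ and the same condition number would miss the factor $\log(L/\beta)$.

\section{Conclusions}

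For the class $\cP$, with $\lambda\ge\beta$ and $\eps$ small, we have determined up to absolute constants how far the inexact analysis of \cite{ADL} can be improved.
\begin{enumerate}
\item The growth of the inner work with the iteration counter can be removed by warm starts.
\item The factor $\kappa\log(2\lambda/\beta)$ cannot be improved by any method that sees only values and gradients of $\varphi$ and $g$. It multiplies the full outer complexity $\beta\Delta/\eps^2$. Partial minimization with warm starts is optimal among such methods.
\item One separate misfit gradient per outer step removes all dependence on $\lambda$, and a sufficiently small constant fraction of that number does not. The factor $\kappa$ remains necessary.
\end{enumerate}
The lower bounds count oracle calls in high dimension. They do not restrict direct solvers or preconditioners that use the entries of $A(u)$, and they leave open the case where $u$ has a small fixed dimension.

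\begin{thebibliography}{99}

\bibitem{ADL} A.~Y. Aravkin, D.~Drusvyatskiy, and T.~van Leeuwen. Efficient quadratic penalization through the partial minimization technique. arXiv:1606.02395, 2016.

\bibitem{AM} M.~Arbel and J.~Mairal. Amortized implicit differentiation for stochastic bilevel optimization. In \emph{ICLR}, 2022.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I, II. \emph{Math. Program.}, 184, 2020, and 185, 2021.

\bibitem{CJZ} L.~Chen, K.~Ji, and J.~Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.

\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM}, 71, 2024.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

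\bibitem{GG} F.~Goyens and G.~N. Grapiglia. Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. arXiv:2601.02134, 2026.

\bibitem{KMS} M.~Kac, W.~L. Murdock, and G.~Szeg\H{o}. On the eigen-values of certain Hermitian forms. \emph{J. Rational Mech. Anal.}, 2, 1953.

\bibitem{BSLS} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant, and H.~Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. In \emph{COLT}, 2022. arXiv:2111.03137.

\bibitem{Kwon} J.~Kwon, D.~Kwon, S.~Wright, and R.~Nowak. A fully first-order method for stochastic bilevel optimization. In \emph{ICML}, 2023.

\bibitem{Li} H.~Li, Y.~Tian, J.~Zhang, and A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. In \emph{NeurIPS}, 2021. arXiv:2104.08708.

\bibitem{LLX} W.~Liu, Q.~Lin, and Y.~Xu. First-order methods for affinely constrained composite non-convex non-smooth problems: Lower complexity bound and near-optimal methods. Preprint, 2023.

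\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{vLH} T.~van Leeuwen and F.~J. Herrmann. A penalty method for PDE-constrained optimization in inverse problems. \emph{Inverse Problems}, 32, 2016.

\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229, 2026.

\bibitem{Zhang} S.~Zhang, J.~Yang, C.~Guzm\'an, N.~Kiyavash, and N.~He. The complexity of nonconvex-strongly-concave minimax optimization. In \emph{UAI}, 2021.

\end{thebibliography}
\end{document}
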